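\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Scalable Incremental Robustness Condition
for Neural Network Feedback Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Seiler, Dullerud, and Hu showed that two linear matrix inequalities
(LMIs), of sizes independent of network depth, certify incremental
convergence and an incremental $\ell_2$-gain bound for an uncertain
feedback loop containing a neural network (NN). We give a simpler,
self-contained proof of their theorem in full. Two telescoping sums and
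the Cauchy--Schwarz inequality bound the joint contribution of all layers
but the last. Their reduced LMI is this bound with the same terms added to
both sides, so the plant--NN cross term never has to be carried through
the layers. One summation over time then gives both closed-loop
guarantees. The equality case shows that, once the upstream multipliers
are chosen, the three coupling matrices in the theorem can be removed
without loss.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{feedback} loop containing a neural network can be
certified by combining quadratic constraints on the activations
\cite{fazlyab,yin} with dissipativity and integral quadratic constraints
(IQCs) \cite{willems,megretski,seiler}. The resulting full-order LMI has a
row for every neuron, which makes it impractical for deep networks.

For Lipschitz estimation alone, the matrix is block tridiagonal and can be
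treated one layer at a time, by dynamic programming \cite{pauli} or by the
block Cholesky recursion of ECLipsE \cite{eclipse,syed}. Feedback couples
the network's output to its input and so adds corner blocks to the matrix.
Wang, Seiler, Dullerud, and Hu \cite{wang} overcome this in their main
result, \cite[Theorem~2]{wang}, which retains the coupling in two LMIs of
depth-independent size. Their proof moves the corner block through the
network by successive Schur complements. It arrives at an inequality that
is quadratic in this block, and restores linearity by a Schur complement
in the reverse direction. A decomposition lemma then leads back to the
full-order LMI, from which convergence and gain are derived separately.

Skip connections also produce corner blocks. Juston et al.\ \cite{juston}
treat them by a block $LDL^\tp$ factorization of the whole matrix. Xu and
Sivaranjani \cite{residual} obtain a depth-independent Lipschitz
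certificate for residual networks, and the derivation outlined in their
main text again passes the corner block through successive Schur
complements. Up to sign and normalization, the quadratic form in our
Lemma~\ref{lem:cs} already appears in their LMI~(17). We claim no novelty
for that form. Our point is that it can be derived directly, and that it
gives the theorem of \cite{wang} by substitution.

This paper contributes the following.
\begin{itemize}
\item We prove \cite[Theorem~2]{wang}, with its original hypotheses and
all its conclusions, without performing any elimination on the corner
block. The proof invokes no result from \cite{wang} and does not need the
Schur complement lemma.
\item We identify the variable behind the third block of the reduced LMI.
This yields a single depth-independent LMI that is equivalent to the
full-order one for given upstream multipliers.
\item We shorten the proof of the boundedness result
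\cite[Theorem~3]{wang}.
\end{itemize}

Section~\ref{sec:problem} describes the system, and
Section~\ref{sec:iqc} reduces the closed-loop guarantees to a static
inequality. Section~\ref{sec:main} presents the key bound and the main
theorem. Section~\ref{sec:further} contains the two by-products, which the
main theorem does not use. Proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, and $(a,b,\ldots)$ is a stacked column
vector. For symmetric $X$ we write $X[a]:=a^\tp Xa$, and $X[a,b,\ldots]$
is this form evaluated at the stacked vector. Sums over the layer index
$l$ start at $1$. The prefix $\delta$ marks the difference between two
trajectories, as in $\delta x_k=x_k-x_k'$.

\subsection{System Model and Objectives}
We work in the setting of \cite{wang}. The plant is
\begin{equation}\label{eq:plant}
\bmat{x_{k+1}\\v_k\\p_k\\e_k}=
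\bmat{A_G&B_{G1}&B_{G2}&B_{G3}\\
C_{G1}&0&D_{G12}&D_{G13}\\
C_{G2}&D_{G21}&D_{G22}&D_{G23}\\
C_{G3}&D_{G31}&D_{G32}&D_{G33}}
\bmat{x_k\\w_k\\q_k\\d_k},\qquad k\ge0,
\end{equation}
with disturbance $d$ and performance output $e$. It is in feedback with an
uncertainty $q=\Delta_{\rm U}(p)$ and with the network
\begin{equation}\label{eq:nn}
h^1_k=\phi(\bar W_1v_k+b_1),\qquad
h^l_k=\phi(W_lh^{l-1}_k+b_l)\quad(2\le l\le N),\qquad w_k=h^N_k .
\end{equation}
Layer $l$ has width $n_l$. The scalar function $\phi$ is applied
entrywise, and its difference quotients lie in $[0,1]$.

\begin{assumption}\label{as:wp}
The operator $\Delta_{\rm U}$ is causal, $\Delta_{\rm U}(0)=0$, and each
initial state and disturbance determine exactly one closed-loop
trajectory.
\end{assumption}

Two properties are to be certified for every pair of trajectories.
\begin{itemize}
\item \emph{Incremental convergence:} if $d=d'=0$, then $\delta x_k\to0$.
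\item \emph{Incremental $\ell_2$ gain at most $\sqrt\gamma$:} for some
function $\chi\ge0$ with $\chi(x,x)=0$, all $d,d'\in\ell_2$, and all
$K\ge0$,
\[
\sum_{k=0}^K\|\delta e_k\|^2\le
\gamma\sum_{k=0}^K\|\delta d_k\|^2+\chi(x_0,x_0').
\]
\end{itemize}

\section{Incremental IQC-Based Analysis}\label{sec:iqc}

This section records the constraints on the two feedback blocks and the
dissipation argument that uses them. The techniques are standard
\cite{fazlyab,willems,seiler,lessard}. We prove what we need.

\subsection{Incremental IQCs}

\paragraph{The uncertainty}
Let $r$ be the stacked output of stable linear filters $\Psi_i$,
\[
\psi_{k+1}=A_\Psi\psi_k+B_{\Psi1}p_k+B_{\Psi2}q_k,\qquad
r_k=C_\Psi\psi_k+D_{\Psi1}p_k+D_{\Psi2}q_k,\qquad\psi_0=0.
\]
Given symmetric matrices $M_i$ and scalars $\alpha_i\ge0$, put
$M(\alpha):=\operatorname{diag}(\alpha_1M_1,\alpha_2M_2,\ldots)$.
Throughout, $\Delta_{\rm U}$ obeys Assumption~\ref{as:wp} and the
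incremental $\rho$-hard IQCs $(\Psi_i,M_i)$ for some $\rho\in(0,1]$. That
is, for any two inputs $p,p'$ of $\Delta_{\rm U}$ and any such $\alpha$,
\[
T_K:=\sum_{k=0}^K\rho^{-k}M(\alpha)[\delta r_k]\ge0\qquad(K\ge0).
\]
As noted in \cite{lessard}, $\rho$ may be replaced by any
$\theta\in[\rho,1]$. Indeed, with $\mu=\rho/\theta$, summation by parts
gives
\begin{equation}\label{eq:iqc}
\sum_{k=0}^K\theta^{-k}M(\alpha)[\delta r_k]
=\mu^KT_K+(1-\mu)\sum_{k=0}^{K-1}\mu^kT_k\ge0 .
\end{equation}

\paragraph{The network}
Put $\zeta=(x,\psi)$ and $\xi=(\zeta,q,d)\in\R^m$. Then
$\bar W_1v=W_1\xi$, where $W_1:=\bar W_1\bmat{C_{G1}&0&D_{G12}&D_{G13}}$
is the matrix called $\widetilde W_1$ in \cite{wang}. We therefore regard
$\xi$ as the network input. For diagonal $\Lambda_l\succeq0$ and any
$z=(z_0,\ldots,z_N)\in\R^m\times\R^{n_1}\times\cdots\times\R^{n_N}$, define
\[
s_l(z):=2z_l^\tp\Lambda_l(W_lz_{l-1}-z_l).
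\]
The matrix of $\sum_{l\le N}s_l$ is the matrix
$\widetilde{\mathsf M}_{\rm NN}(\mathsf\Lambda)$ of \cite{wang}. Call $z$ a
\emph{network increment} if $z=(\delta\xi,\delta h^1,\ldots,\delta h^N)$
for two inputs $\xi,\xi'\in\R^m$. In that case each entry of $z_l$ equals
$\tau t$, where $t$ is the matching entry of $W_lz_{l-1}$ and
$\tau\in[0,1]$. Since $\tau t(t-\tau t)\ge0$,
\begin{equation}\label{eq:qc}
s_l(z)\ge0\quad\text{for every network increment $z$ and every $l$.}
\end{equation}

\subsection{Dissipation Analysis}
Fix $P\succ0$, $\gamma>0$, and $\alpha\ge0$. The next state $\zeta^+$ and
the outputs $r,e$ are linear in $(\xi,w)$, so the formula
\begin{equation}\label{eq:J}
J[\xi,w]:=P[\zeta^+]-P[\zeta]+M(\alpha)[r]+\|e\|^2-\gamma\|d\|^2
\end{equation}
defines a symmetric matrix $J$. Its blocks are the matrices
$\mathbf A(P,\gamma,\alpha)$, $\mathbf B(P,\alpha)$, and
$\mathbf C(P,\alpha)$ of \cite{wang}.

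\begin{lemma}\label{lem:diss}
Suppose that, for some $\epsilon>0$,
\begin{equation}\label{eq:static}
J[z_0,z_N]\le-\epsilon\|z_0\|^2\quad\text{for every network increment $z$.}
\end{equation}
Then the loop is incrementally convergent and has incremental $\ell_2$
gain at most $\sqrt\gamma$.
\end{lemma}

\begin{remark}[The full-order condition]\label{rem:full}
The full-order LMI of \cite{wang} says that
\begin{equation}\label{eq:full}
J[z_0,z_N]+\sum_{l\le N}s_l(z)
\end{equation}
is negative definite. By \eqref{eq:qc} this implies \eqref{eq:static}, so
Lemma~\ref{lem:diss} also proves \cite[Theorem~1]{wang}.
\end{remark}

\section{Scalable Stability and Performance Analysis}\label{sec:main}

\subsection{A Cauchy--Schwarz Bound for the Upstream Layers}
Let $N\ge2$, as the statement of \cite[Theorem~2]{wang} requires. Fix
$\Lambda_1,\ldots,\Lambda_{N-1}$ and a symmetric $Y_1\in\R^{m\times m}$.
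The \emph{upstream form} is the following quadratic form in
$(z_0,\ldots,z_{N-1})$:
\[
H(z):=Y_1[z_0]+\sum_{l<N}s_l(z).
\]
The reduced condition is written in terms of $\Xi_1=Y_1$, $\Gamma_1=I_m$,
the recursions
\begin{equation}\label{eq:rec}
\Xi_{l+1}=-2\Lambda_l-\Lambda_lW_l\Xi_l^{-1}W_l^\tp\Lambda_l,\qquad
\Gamma_{l+1}=-\Lambda_lW_l\Xi_l^{-1}\Gamma_l\qquad(l<N),
\end{equation}
and the sum $S:=\sum_{l<N}\Gamma_l^\tp\Xi_l^{-1}\Gamma_l$.

\begin{lemma}\label{lem:cs}
If $H$ is negative definite, then $\Xi_1,\ldots,\Xi_N$ and $S$ are well
defined and negative definite, and every $z$ satisfies
\begin{equation}\label{eq:cs}
H(z)\le\Xi_N[z_{N-1}]+S^{-1}[\eta],\qquad
\eta:=z_0-\Gamma_N^\tp z_{N-1}.
\end{equation}
\end{lemma}

For intuition, take scalar layers with $W_l=\Lambda_l=1$ and $Y_1=-1$.
Then $\Xi_l=-1$ and $\Gamma_l=1$, and \eqref{eq:cs} is the familiar
inequality
\[
(z_0-z_{N-1})^2\le(N-1)\sum_{l<N}(z_{l-1}-z_l)^2 .
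\]
The general case has the same proof, with $z_{l-1}-z_l$ replaced by
$u_l=z_{l-1}+\Xi_l^{-1}W_l^\tp\Lambda_lz_l$. Both ingredients are known.
The $u_l$ are the coordinates of the tridiagonal Cholesky factorization
used in \cite{eclipse}. The Cauchy--Schwarz step is the minimum-energy
bound of linear control \cite{kalman}, with inputs $u_l$ and Gramian $-S$.

\subsection{The Reduced Condition}

\begin{theorem}[{Wang, Seiler, Dullerud, and Hu \cite[Theorem~2]{wang}}]
\label{thm:main}
Let $H$ be negative definite. Suppose that $P\succ0$, $\gamma>0$,
$\alpha\ge0$, a diagonal $\Lambda_N\succeq0$, a symmetric $Y_2$, and a
matrix $Y_3$ satisfy
\begin{gather}
J\prec Y:=\bmat{Y_1&Y_3\\Y_3^\tp&Y_2},\label{eq:lmi1}\\
R:=\bmat{\Xi_N&W_N^\tp\Lambda_N+\Gamma_NY_3&0\\
\Lambda_NW_N+Y_3^\tp\Gamma_N^\tp&Y_2-2\Lambda_N&Y_3^\tp\\
0&Y_3&S^{-1}}\prec0.\label{eq:lmi2}
\end{gather}
Then the form
\[
Q(z):=Y[z_0,z_N]+\sum_{l\le N}s_l(z)
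\]
is negative definite. Moreover, the loop is incrementally convergent and
has incremental $\ell_2$ gain at most $\sqrt\gamma$.
\end{theorem}

The hypothesis on $H$ is the upstream LMI of \cite{wang}, and
\eqref{eq:lmi1}--\eqref{eq:lmi2} are the pair (22) there. The two matrix
inequalities concluded there, (19) and (20), are \eqref{eq:lmi1} itself
and the negative definiteness of $Q$.

The idea of the proof is that adding the same three terms to both sides of
\eqref{eq:cs} gives
\[
Q(z)\le R[z_{N-1},z_N,\eta].
\]
Thus the third block of $R$, which enters in \cite{wang} as a device for
restoring linearity, acts on the network input $z_0$ shifted by
$\Gamma_N^\tp z_{N-1}$. The matrices $Y_2$, $Y_3$, and $\Lambda_N$ occur
only in the added terms and take no part in the estimate.
Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering
\caption{Steps in the two proofs of Theorem~\ref{thm:main}}
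\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.18\textwidth}p{0.38\textwidth}p{0.34\textwidth}}
\toprule
Task&Proof in \cite{wang}&Present proof\\
\midrule
Remove the upstream layers&
$N-1$ Schur complements, each updating a pivot, the corner block, and the
last diagonal block&
Two telescoping sums and Cauchy--Schwarz, with no corner block present\\
Reach $R$&
Reverse Schur complement of an inequality quadratic in $Y_3$&
Substitute $z_0=\Gamma_N^\tp z_{N-1}+\eta$\\
Include the plant&
Decomposition lemma and full-order LMI&
$J\prec Y$, and $Y\le0$ on network increments\\
Convergence and gain&
Two dissipation arguments&
One summation\\
\bottomrule
\end{tabular}
\end{table}

\section{Implications and Limitations}\label{sec:further}

Equality in \eqref{eq:cs} can be attained for every choice of $z_0$ and
$z_{N-1}$. This has the following consequence, a feedback counterpart of
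\cite[eq.~(17)]{residual}.

\begin{proposition}[Removal of the coupling matrices]\label{prop:exact}
Let $H$ be negative definite, and put
\[
\Phi(z_0,z_{N-1}):=\Xi_N[z_{N-1}]
+S^{-1}[z_0-\Gamma_N^\tp z_{N-1}]-Y_1[z_0].
\]
Then $\Phi$ is the same for every $Y_1$ that makes $H$ negative definite.
The full-order form \eqref{eq:full} is negative definite if and only if
\begin{equation}\label{eq:single}
J[z_0,z_N]+s_N(z)+\Phi(z_0,z_{N-1})
\end{equation}
is negative definite in $(z_0,z_{N-1},z_N)$.
\end{proposition}

The latter condition is one LMI of size $m+n_{N-1}+n_N$ in
$(P,\gamma,\alpha,\Lambda_N)$. For given
$\Lambda_1,\ldots,\Lambda_{N-1}$, it is feasible whenever some choice of
$Y_1,Y_2,Y_3$ satisfies Theorem~\ref{thm:main}, since \eqref{eq:full} is
then at most $Q$. It can therefore replace the alternating search over
these matrices in \cite{wang} while the upstream multipliers are fixed.
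It does not say how to choose those multipliers, and we make no claim
about numerical performance.

The inequality \eqref{eq:static} also controls individual trajectories.
By Remark~\ref{rem:full}, the next statement contains
\cite[Theorem~3]{wang}.

\begin{proposition}[Boundedness]\label{prop:bounded}
If \eqref{eq:static} holds, $\rho<1$, and $d=0$, then every state
trajectory is bounded.
\end{proposition}

\section{Conclusion}
The depth-independent condition of \cite{wang} rests on a Cauchy--Schwarz
inequality for the upstream layers, which involves neither the storage
function nor the plant--NN cross term. Proving that inequality first
reduces the rest of the theorem to a substitution and a summation. Its
equality case shows that removing the upstream layers loses nothing for
the chosen multipliers.

\appendices

\section{Omitted Proofs for Section~\ref{sec:iqc}}

\subsection{Proof of Lemma~\ref{lem:diss}}
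\begin{proof}
The difference of two trajectories obeys the linear plant and filter
equations, and at each time it gives a network increment. Since $x$ is
part of $\xi$, \eqref{eq:J} and \eqref{eq:static} yield
\[
P[\delta\zeta_{k+1}]-P[\delta\zeta_k]+M(\alpha)[\delta r_k]
+\|\delta e_k\|^2+\epsilon\|\delta x_k\|^2\le\gamma\|\delta d_k\|^2 .
\]
Sum over $0\le k\le K$, and use $P\succ0$ and \eqref{eq:iqc} with
$\theta=1$:
\[
\sum_{k=0}^K\bigl(\|\delta e_k\|^2+\epsilon\|\delta x_k\|^2\bigr)
\le\gamma\sum_{k=0}^K\|\delta d_k\|^2+P[x_0-x_0',0].
\]
This gives the gain bound with $\chi(x_0,x_0')=P[x_0-x_0',0]$. When
$d=d'$, it also gives $\sum_k\|\delta x_k\|^2<\infty$, so
$\delta x_k\to0$.
\end{proof}

\section{Omitted Proofs for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:cs}}
\begin{proof}
For $l<N$, and as long as the inverses exist, put
$u_l:=z_{l-1}+\Xi_l^{-1}W_l^\tp\Lambda_lz_l$. The two recursions
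\eqref{eq:rec} give
\begin{align}
\Xi_l[u_l]&=s_l(z)+\Xi_l[z_{l-1}]-\Xi_{l+1}[z_l],\label{eq:t1}\\
\Gamma_l^\tp u_l&=\Gamma_l^\tp z_{l-1}-\Gamma_{l+1}^\tp z_l.\label{eq:t2}
\end{align}
Let $1\le j\le N$, and suppose $\Xi_l\prec0$ for all $l<j$. Given
$z_{j-1}\ne0$, choose $z_{j-2},\ldots,z_0$ in turn so that $u_l=0$ for
$l<j$, and set $z_l=0$ for $l\ge j$. Summing \eqref{eq:t1} over $l<j$
gives $\Xi_j[z_{j-1}]=H(z)<0$. By induction, every $\Xi_j$ exists and is
negative definite. Hence $S\preceq\Xi_1^{-1}\prec0$.

Now let $z$ be arbitrary. Summing \eqref{eq:t1} and \eqref{eq:t2} over
$l<N$ gives
\begin{equation}\label{eq:sums}
H(z)=\Xi_N[z_{N-1}]+\sum_{l<N}\Xi_l[u_l],\qquad
\eta=\sum_{l<N}\Gamma_l^\tp u_l .
\end{equation}
So \eqref{eq:cs} is the Cauchy--Schwarz inequality
$\sum_{l<N}\Xi_l[u_l]\le S^{-1}[\eta]$, which holds because
\begin{equation}\label{eq:gap}
0\ge\sum_{l<N}\Xi_l\bigl[u_l-\Xi_l^{-1}\Gamma_lS^{-1}\eta\bigr]
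=\sum_{l<N}\Xi_l[u_l]-2S^{-1}[\eta]+S^{-1}[\eta].
\end{equation}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Add $s_N(z)+2z_0^\tp Y_3z_N+Y_2[z_N]$ to both sides of \eqref{eq:cs}. The
left side becomes $Q(z)$. As $z_0=\Gamma_N^\tp z_{N-1}+\eta$, the right
side becomes
\[
\Xi_N[z_{N-1}]+2z_{N-1}^\tp(W_N^\tp\Lambda_N+\Gamma_NY_3)z_N
+(Y_2-2\Lambda_N)[z_N]+2\eta^\tp Y_3z_N+S^{-1}[\eta]
=R[z_{N-1},z_N,\eta].
\]
Thus $Q(z)<0$ if $z_N\ne0$. If $z_N=0$ and $z\ne0$, then $Q(z)=H(z)<0$. So
$Q$ is negative definite.

By \eqref{eq:lmi1}, $J+\epsilon I\preceq Y$ for some $\epsilon>0$. For a
network increment $z$, \eqref{eq:qc} now gives
\[
J[z_0,z_N]+\epsilon\|z_0\|^2\le Y[z_0,z_N]\le Q(z)\le0,
\]
and Lemma~\ref{lem:diss} applies.
\end{proof}

\section{Omitted Proofs for Section~\ref{sec:further}}

\subsection{Proof of Proposition~\ref{prop:exact}}
\begin{proof}
Prescribe $z_0$ and $z_{N-1}$, and hence $\eta$. Put
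$u_l=\Xi_l^{-1}\Gamma_lS^{-1}\eta$, and run
$z_{l-1}=u_l-\Xi_l^{-1}W_l^\tp\Lambda_lz_l$ from $l=N-1$ down to $l=1$.
Since $\sum_{l<N}\Gamma_l^\tp u_l=\eta$, the second identity in
\eqref{eq:sums} shows that this recursion ends at the prescribed $z_0$.
The resulting $z$ gives equality in \eqref{eq:gap}, and so in
\eqref{eq:cs}. Therefore
\[
\Phi(z_0,z_{N-1})=\max_{z_1,\ldots,z_{N-2}}\ \sum_{l<N}s_l(z),
\]
which does not involve $Y_1$. It follows that \eqref{eq:single} is the
maximum of \eqref{eq:full} over $z_1,\ldots,z_{N-2}$. Hence
\eqref{eq:single} is negative definite exactly when \eqref{eq:full} is
negative at every $z$ with $(z_0,z_{N-1},z_N)\ne0$. At the remaining
nonzero $z$, \eqref{eq:full} equals $H(z)<0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounded}}
\begin{proof}
Let $w$ and $w^\circ$ be the network outputs at the inputs $\xi$ and $0$.
By \eqref{eq:static}, $J[\xi,w-w^\circ]\le-\epsilon\|\xi\|^2$. The
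difference $J[\xi,w]-J[\xi,w-w^\circ]$ is affine in $(\xi,w)$. Since the
network is Lipschitz, this difference is $O(1+\|\xi\|)$. Hence
$J[\xi,w]\le c-\frac\epsilon2\|\xi\|^2$ for a constant $c\ge0$.

Choose $\theta\in[\rho,1)$ with $(1-\theta)P\preceq\frac\epsilon2I$. Along
a trajectory with $d=0$, \eqref{eq:J} gives
\[
P[\zeta_{k+1}]+M(\alpha)[r_k]\le\theta P[\zeta_k]+c .
\]
Multiply by $\theta^{K-k}$ and sum over $0\le k\le K$. Since
$\Delta_{\rm U}(0)=0$, we may take $p'=0$ and $r'=0$ in \eqref{eq:iqc}, so
the terms in $r$ have a nonnegative sum. Thus
$P[\zeta_{K+1}]\le P[\zeta_0]+c/(1-\theta)$ for all $K$, and $P\succ0$
gives the claim.
\end{proof}

\end{document}
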